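# Consistent Conjectures for Strategic Learning with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player who learns with a conjecture optimizes against a model of how its opponents react. The model is *consistent* if the opponents, who hold conjectures of their own, really do react that way. We show that in a quadratic game with any number of players and vector actions, consistent conjectures are critical points of a single ratio of determinants. This gives a global theory for two broad classes of general-sum games. If each cost is concave in the opponents' actions and the largest cost grows quadratically, there is exactly one consistent conjectural variations equilibrium. Players who correct their conjectures one at a time reach it from every admissible starting point. In strictly socially concave games they may also revise simultaneously, and we find the sharp geometric rate. If instead each cost is jointly strictly convex, revision still converges, there are generically at least $n!$ consistent equilibria, and one is approximately Pareto optimal. We also prove existence for a class of non-quadratic games.

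## 1. Introduction

Every equilibrium concept makes an assumption about what players expect of one another. At a Nash equilibrium, each player evaluates a deviation as if nobody would respond to it. At a Stackelberg equilibrium, one player correctly anticipates a response and the others anticipate none. A conjectural variations equilibrium lets everyone anticipate a response.

Chasnov, Fiez and Ratliff [5] brought this concept to gradient-based learning. They showed that gradient play, Stackelberg learning and learning with opponent-learning awareness [14] arise from different conjectures, and that the conjectures determine where play ends up. They also identified the weakness of the approach. The conjectures in use are typically false, because they describe naive opponents while the actual opponents are anticipating too. They left the learning and adaptation of conjectures open, which raises the following question:

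> *If many players keep replacing their conjectures by the reactions they actually observe, do they arrive at conjectures that are all correct, and is the outcome determined by the game?*

For two players with quadratic costs, consistency is an eigenvalue problem [4]. That reduction is unavailable for three or more players, since each then faces the joint reaction of opponents who also react to one another. We replace it with a variational principle. The game need not have a potential, but the process of correcting conjectures has one.

**Contributions.** All results allow any number of players and any action dimensions.

- In coercive competitive quadratic games, consistent conjectures exist, are unique, and attract every fair sequence of individual revisions (Theorem 1). Gradient learning run alongside the revisions converges for suitable learning rates (Proposition 1).
- In strictly socially concave quadratic games, every fair revision schedule converges at a sharp rate per round (Theorem 2). In particular, the hierarchy whose first two levels are gradient play and the implicit conjectures of [5] converges.
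- In convex quadratic games, sequential revision converges, and generically there are at least $d!/(d_1!\cdots d_n!)$ consistent equilibria (Theorem 3). One of them is Pareto optimal up to a factor depending only on $n$ (Theorem 5).
- Existence extends to a class of non-quadratic games, including multi-product oligopolies with linear demand and smooth strongly convex costs (Theorem 4).

**Related Work.** Consistent conjectures were studied by Bresnahan [3] and, for many firms, by Perry [22]; see also [2, 12]. Existence, uniqueness and computation are understood in certain electricity market models [17, 8], and matrix-valued price impacts are treated in [18]. These results use the structure of the market.

The closest work is that of Calderone, Chasnov, Burden and Ratliff [4]. For two-player quadratic games with invertible Hessians, they characterize first-order consistent conjectures by invariant subspaces and determine which are locally stable. Second-order conditions are then checked separately. Such equilibria have been observed in human–machine experiments [6]. Other recent work studies consistency of update rules [24], conjectures in Stackelberg games [19], and conjectures induced by experimentation [16]. To our knowledge, there was no global existence, uniqueness and convergence theorem for the competitive class considered here.

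The convex case has a counterpart in signal processing. For scalar actions and positive definite Hessians, the substitution $W_i=M_iV_i$ turns equation (2) below into the "sequentially drilled" joint congruence problem. That problem is known to be solvable by maximizing a determinant [7, 26] and to have multiple solutions [25]. Under the same substitution, revision becomes the iterative projection algorithm [20]. Existence and monotonicity in the scalar convex case are therefore translations of known facts. Our main theorem concerns indefinite and possibly singular Hessians, where that maximization argument does not apply.

**Organization.** Section 2 defines consistency and revision. Section 3 introduces the potential and proves the main results. Section 4 shows what fails without the hypotheses, and Section 5 concludes. Appendix A treats efficiency.

## 2. Multi-agent Learning with Consistent Conjectures

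There are $n\ge2$ players. Player $i$ chooses $x_i\in X_i=\mathbb R^{d_i}$ and has cost $f_i$ on $X=X_1\times\cdots\times X_n=\mathbb R^d$. We regard $X_i$ and $X_{-i}$ as coordinate subspaces of $X$. Except in Section 3.4, each $f_i$ is quadratic, with Hessian $M_i\in\mathbb R^{d\times d}$. We write $M[u,v]=u^\top Mv$ and $M[u]=M[u,u]$.

In the framework of [5], a conjecture $\xi_i$ enters the update through its slope $L_i=D_i\xi_i$. Let $V_i$ be the $d\times d_i$ matrix whose $i$th block is the identity and whose remaining blocks form $L_i$. The learning rule is

$$x_{k+1,i}=x_{k,i}-\gamma_i\,g_i(x_k;V),\qquad g_i(x;V)=V_i^\top Df_i(x)=D_if_i(x)+L_i^\top D_{-i}f_i(x).\tag{1}$$

The equation $g_i=0$ depends only on the column space of $V_i$, which consists of the directions in which player $i$ believes it can move the joint action. We therefore call any $d_i$-dimensional subspace a *conjecture*, and use one symbol for the subspace and for a basis matrix. A conjecture is *proper* if $V_i\cap X_{-i}=\{0\}$, meaning that it has a finite slope $L_i$. Improper conjectures arise only in Section 3.3 and Appendix A.

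A conjecture is *admissible* if it satisfies the second-order condition

$$S_i=V_i^\top M_iV_i\succ0.$$

In that case $X=V_i\oplus V_i^\perp$, where $V_i^\perp=\{u:V_i^\top M_iu=0\}$. Let $J(V)$ be the Jacobian of $g(\cdot\,;V)$. Its $i$th block row is $V_i^\top M_i$.

Suppose player $i$ changes its action and the others restore their first-order conditions $g_j=0$. The joint action then moves within the *true response*

$$U_i(V)=\{u\in X:\ V_j^\top M_ju=0\text{ for all }j\ne i\}.$$

**Definition 1** (Consistent Conjectural Variations Equilibrium). *An admissible profile $V$ is consistent if $V_i=U_i(V)$ for every $i$. If also $g(x;V)=0$, then $(x,V)$ is a consistent conjectural variations equilibrium (CCVE).*

For admissible $V$, consistency is equivalent to

$$V_j^\top M_jV_i=0\qquad\text{for all }j\neq i.\tag{2}$$

Indeed, (2) gives $J(V)\,[V_1\ \cdots\ V_n]=\operatorname{diag}(S_1,\dots,S_n)$. Both factors on the left are then invertible, so $U_i(V)$ has dimension $d_i$ and equals $V_i$. It also follows that a consistent profile determines exactly one equilibrium action. For two players with proper conjectures, (2) is the pair of Riccati equations in [4].

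### 2.1 Revising Conjectures

At step $k$, some players *revise*: each replaces $V_{k,i}$ by $U_i(V_k)$. The others keep their conjectures. A schedule is *sequential* if exactly one player revises at each step, and *fair* if every player revises infinitely often.

Revision requires no knowledge of the opponents' costs or learning rates. For fixed conjectures, player $j$'s step in (1) is an affine function of $x_k$ with linear part $-\gamma_jV_j^\top M_j$. Observing the steps at $d+1$ affinely independent joint actions therefore reveals $U_i(V)$.

The profile $L=0$ gives simultaneous gradient play. If everyone revises once from there, the result is the implicit conjectures of [5]. Repeating this $k$ times gives the *level-$k$ conjectures*.

### 2.2 Competitive and Convex Games

**Definition 2.** *A quadratic game is*

- *competitive if each $M_i$ is positive definite on $X_i$ and negative semidefinite on $X_{-i}$;*
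- *coercive if $c:=\min_{\|u\|=1}\max_iM_i[u]>0$, that is, if $\max_if_i$ grows quadratically;*
- *strictly socially concave if it is competitive and $\sum_i\lambda_iM_i\succ0$ for some weights $\lambda_i>0$;*
- *convex if every $M_i$ is positive definite.*

The third class is the strict form of the class introduced, in terms of payoffs, in [11]. Its games are coercive.

**Example 1.** *Let firm $i$ supply the bundle $B_ix_i$ at prices $p=a-Q\sum_jB_jx_j$, where $Q+Q^\top\succeq0$. Let $f_i=\frac12C_i[x_i]-p^\top B_ix_i$ with $C_i\succ0$. Each cost is affine in the opponents' actions and $\sum_if_i$ is strongly convex, so the game is strictly socially concave. So is every regularized zero-sum game $(f+\epsilon\|x_1\|^2,\,-f+\epsilon\|x_2\|^2)$ with $\epsilon>0$ and $f$ a convex–concave quadratic.*

## 3. A Potential for Learning Conjectures

For an admissible profile define

$$\Phi(V)=\frac{\det J(V)^2}{\prod_i\det S_i}.$$

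This does not depend on the choice of bases.

We compare two admissible conjectures $V_i,V_i'$ through their principal vectors. By the singular value decomposition, they have $M_i$-orthonormal bases $(a_\alpha)$ and $(a'_\alpha)$ with $M_i[a_\alpha,a'_\beta]=\sigma_\alpha\delta_{\alpha\beta}$ and $\sigma_\alpha\ge0$. We call the $\sigma_\alpha$ the *principal values*. The vectors $w_\alpha=a'_\alpha-\sigma_\alpha a_\alpha$ satisfy

$$w_\alpha\in V_i^\perp,\qquad M_i[w_\alpha,w_\beta]=(1-\sigma_\alpha^2)\delta_{\alpha\beta}.\tag{3}$$

**Lemma 1.** *Let $V$ be admissible with $J=J(V)$ invertible.*

*(i) Let $F_i$ be $JV_i$ with its $i$th block set to zero. The gradient of $\log\Phi$ in the matrix $V_i$ is $-2M_iJ^{-1}F_iS_i^{-1}$. Hence consistent profiles are critical points of $\Phi$, and the converse holds if every $M_i$ is invertible.*

*(ii) If $U_i=U_i(V)$ and $W$ are admissible conjectures of player $i$, with principal values $\sigma_\alpha$, then*

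$$\Phi(W,V_{-i})=\Phi(U_i,V_{-i})\prod_\alpha\sigma_\alpha^2.$$

*Proof.* Let $E_i$ be the inclusion matrix of $X_i$ in $X$. The gradient is $2M_iJ^{-1}E_i-2M_iV_iS_i^{-1}$, and $JV_i=E_iS_i+F_i$. This proves (i), since (2) says that every $F_i$ vanishes.

For (ii), note that $J^{-1}E_i$ is a basis of $U_i$. The matrix $J(W,V_{-i})J^{-1}$ agrees with the identity outside block row $i$, and its $i$th diagonal block is $W^\top M_iJ^{-1}E_i$. Thus, in $M_i$-orthonormal bases, $\Phi(W,V_{-i})$ equals $\det(W^\top M_iU_i)^2$ times a factor independent of $W$. Taking $W=U_i$ identifies the factor. $\square$

By (3), revision *minimizes* $\Phi$ in the revising player's coordinate when $M_i$ is negative semidefinite on $U_i^\perp$. It *maximizes* $\Phi$ when $M_i$ is positive definite.

### 3.1 Existence, Uniqueness and Convergence in Competitive Games

In a competitive game every admissible conjecture is proper, so we may use slopes as coordinates. For fixed $y$, the function $L_i\mapsto M_i[V_iy]$ is concave. Hence the set $\mathcal A$ of admissible profiles is open and convex, and it contains $L=0$. For a coercive game put

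$$\mathcal K=\{V:\ M_i[v]\ge c\|v\|^2\text{ for all }v\in V_i\text{ and all }i\}.$$

This is a closed set of profiles of subspaces, so it is a compact subset of $\mathcal A$.

**Lemma 2.** *In a coercive competitive game, let $V\in\mathcal A$ be written in slope coordinates. Then*

$$2u_i^\top(J(V)u)_i\ge M_i[u]\qquad\text{for all }u\in X\text{ and all }i.\tag{4}$$

*Moreover, $M_i$ is negative semidefinite on $V_i^\perp$, the matrix $J(V)$ is invertible, and $U(V)\in\mathcal K$.*

*Proof.* Let $v=V_iu_i$. Since $u-v\in X_{-i}$,

$$0\ge M_i[u-v]=M_i[u]-2u_i^\top(J(V)u)_i+M_i[v].$$

As $M_i[v]\ge0$, this gives (4) and the claim about $V_i^\perp$. If $J(V)u=0$, then $M_i[u]\le0$ for all $i$, so $u=0$. Hence $U_i(V)$ has dimension $d_i$. For $u\in U_i(V)$ we have $M_j[u]\le0$ for all $j\ne i$, and coercivity forces $M_i[u]\ge c\|u\|^2$. $\square$

Revision is therefore always well defined, and the second-order conditions take care of themselves.

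To allow singular Hessians, write $V\sim V'$ if $M_iV_i$ and $M_iV_i'$ have the same column space for each $i$. In suitable bases such profiles have the same $J$ and the same $S_i$. They thus have the same potential and the same true responses.

The next lemma is the main step. It writes $\sqrt\Phi$, along suitable curves, as a positive sum of exponentials, in the manner of Kempf and Ness [15]. Coercivity is what makes the coefficients positive.

**Lemma 3.** *In a coercive competitive game, let $V,V'\in\mathcal A$. Suppose $D_{V_i}\Phi(V)=0$ for each $i$ with $V_i\neq V_i'$. Then $\Phi(V')\ge\Phi(V)$, with equality only if $V'\sim V$.*

*Proof.* Take principal vectors for each pair $V_i,V_i'$. Index all $d$ of them by $\alpha$, and let $i(\alpha)$ be the corresponding player. By (3) and Lemma 2, $\sigma_\alpha=\cosh t_\alpha$ for some $t_\alpha\ge0$.

If $t_\alpha>0$, put $b_\alpha=w_\alpha/\sinh t_\alpha$, so that $M_{i(\alpha)}[b_\alpha]=-1$. If $t_\alpha=0$, put $b_\alpha=0$. In that case $w_\alpha$ is a null vector of the semidefinite form on $V_i^\perp$, where $i=i(\alpha)$. It is then orthogonal to both $V_i^\perp$ and $V_i$, so $M_iw_\alpha=0$.

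Let $V(s)$ be the profile spanned by the vectors

$$\cosh(st_\alpha)\,a_\alpha+\sinh(st_\alpha)\,b_\alpha=\tfrac12e^{st_\alpha}(a_\alpha+b_\alpha)+\tfrac12e^{-st_\alpha}(a_\alpha-b_\alpha).$$

The vectors of player $i$ are $M_i$-orthonormal for all $s$. Hence $V(s)\in\mathcal A$, $V(0)=V$, and $V(1)\sim V'$.

For $\tau\in[-1,1]^d$, let $\Delta(\tau)$ be the determinant with rows $(a_\alpha+\tau_\alpha b_\alpha)^\top M_{i(\alpha)}$. We claim that $\Delta$ never vanishes. Otherwise some $u\ne0$ satisfies

$$M_{i(\alpha)}[a_\alpha,u]=-\tau_\alpha M_{i(\alpha)}[b_\alpha,u]\qquad\text{for all }\alpha.$$

Fix $i$ and expand $u$ along that player's vectors $a_\alpha,b_\alpha$. The $M_i$-orthogonal remainder lies in $V_i^\perp$, so

$$M_i[u]\le\sum_{i(\alpha)=i}\big(M_i[a_\alpha,u]^2-M_i[b_\alpha,u]^2\big)\le0.$$

This holds for every $i$, contradicting coercivity.

Thus $\Delta$ has constant sign on the cube. Multilinearity of the determinant gives

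$$\sqrt{\Phi(V(s))}=2^{-d}\sum_{\tau\in\{-1,1\}^d}|\Delta(\tau)|\,e^{s\langle\tau,t\rangle}.$$

This is convex in $s$, and strictly convex unless $t=0$. Its derivative at $s=0$ vanishes by hypothesis, since players with $V_i=V_i'$ do not move. Hence $\Phi(V')\ge\Phi(V)$. Equality forces $t=0$, and then $V=V(1)\sim V'$. $\square$

**Theorem 1.** *Every coercive competitive quadratic game has exactly one CCVE $(x^*,V^*)$. The profile $V^*$ minimizes $\Phi$ on $\mathcal A$. Every fair sequential schedule of revisions converges to $V^*$ from every admissible profile.*

*Proof.* Fix a schedule and a starting profile, and let $i_k$ be the player who revises at step $k$. Once everyone has revised, $V_k\in\mathcal K$. Define

$$\delta_i(V)=\Phi(V)-\Phi(U_i(V),V_{-i}).$$

This function is continuous and respects $\sim$. By Lemmas 1 and 2, $U_i(V)$ minimizes $\Phi(\cdot,V_{-i})$. So $\delta_i\ge0$, and $\delta_i(V)=0$ implies $D_{V_i}\Phi(V)=0$. The values $\Phi(V_k)$ decrease to a limit, and therefore $\delta_{i_k}(V_k)\to0$.

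Let $\bar V=\lim_mV_{k_m}$ be a limit point, and let $Z=\{i:\delta_i(\bar V)=0\}$. Suppose some player is not in $Z$. Let $l_m\ge k_m$ be the first step at which such a player revises. Passing to a subsequence, we may assume that it is always the same player $j\notin Z$ and that $V_{l_m}\to\hat V$. The profiles $\hat V$ and $\bar V$ agree outside $Z$ and have the same potential. Lemma 3 gives $\hat V\sim\bar V$, so

$$\delta_j(\bar V)=\delta_j(\hat V)=\lim_m\delta_j(V_{l_m})=0,$$

a contradiction. Hence $\delta_i(\bar V)=0$ for all $i$.

Apply Lemma 3 to $\bar V$ and $(U_i(\bar V),\bar V_{-i})$ for each $i$. It shows that $V^*:=U(\bar V)$ satisfies $V^*\sim\bar V$. Then $U(V^*)=U(\bar V)=V^*$, so $V^*$ is consistent.

By Lemmas 1(i) and 3, every consistent profile minimizes $\Phi$, and any two are equivalent. If $V'$ is consistent, it follows that $V'=U(V')=U(V^*)=V^*$. This proves uniqueness.

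Every limit point $\bar V$ therefore has $U(\bar V)=V^*$, and compactness gives $U(V_k)\to V^*$. By fairness, $V_{k,i}=U_i(V_l)$ for an index $l$ that tends to infinity with $k$. Hence $V_k\to V^*$. $\square$

### 3.2 Rates of Convergence and Gradient Learning

In a strictly socially concave game the players need not take turns. Put $H=\sum_i\lambda_iM_i$ and choose $\theta\ge0$ with

$$-\theta H\preceq\lambda_iM_i\preceq(1+\theta)H\qquad\text{for all }i.\tag{5}$$

Divide a fair schedule into *rounds*, each ending as soon as every player has revised in it.

**Theorem 2.** *Consider a strictly socially concave quadratic game, and let $r=\theta/(1+\theta)$. For every admissible starting profile there is a constant $C$ such that, under every fair schedule,*

$$\|L_k-L^*\|\le Cr^{m-1}$$

*once $m\ge1$ rounds are complete. In particular, the level-$k$ conjectures converge to $V^*$. The rate $r$ cannot be improved as a function of $\theta$.*

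The proof is a direct, real version of the contraction principle for invariant metrics [10].

*Proof.* Rescaling costs does not affect revision, so assume $\lambda_i=1$. Let $V(s)$ be a smooth path in $\mathcal A$, in slope coordinates. Let $P_j$ be the projection onto $V_j^\perp$ along $V_j$. Define the *speed* $\epsilon_j\ge 0$ of $V_j$ by

$$\epsilon_j^2=\max_{z\ne0}\frac{-M_j[P_j\dot V_jz]}{M_j[V_jz]},$$

and let $\epsilon=\max_j\epsilon_j$. We show that $U_i=U_i(V(s))$ has speed at most $r\epsilon$.

Fix $y$ and put $u=U_iy$. Let $w$ be the projection of $\dot U_iy$ onto $U_i^\perp$ along $U_i$. For $j\ne i$, differentiating $V_j^\top M_jU_i=0$ gives

$$M_j[V_jz,w]=-M_j[P_j\dot V_jz,u]\qquad\text{for all }z.$$

Both vectors on the right lie in $V_j^\perp$, where $-M_j$ is positive semidefinite. By Cauchy–Schwarz,

$$M_j[V_jz,w]^2\le\epsilon^2\,M_j[V_jz]\,(-M_j[u]).$$

Choose $z$ with $V_jz=w-P_jw$, so that $M_j[V_jz,w]=M_j[V_jz]$. Since $M_j[P_jw]\le0$, we obtain

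$$M_j[w]\le M_j[V_jz]\le-\epsilon^2M_j[u].$$

Summing over $j\ne i$ and using the upper bound in (5) gives

$$H[w]-M_i[w]\le\epsilon^2\big(M_i[u]-H[u]\big)\le r\epsilon^2M_i[u].\tag{6}$$

The lower bound in (5) is equivalent to $-M_i\preceq r(H-M_i)$. Hence $-M_i[w]\le r^2\epsilon^2M_i[u]$, which is the claimed bound on the speed.

Since $M_i[w]\le0$, inequality (6) also gives $H[w]\le r\epsilon^2M_i[u]$. The $i$th block of $\dot U_iy$ is zero, so $\dot U_iy=w-U_iw_i$. As $U(V)\in\mathcal K$, it follows that

$$\|\dot U_i\|\le C_0\epsilon\tag{7}$$

for a constant $C_0$ depending only on the game.

Now join $L^*$ to $L_0$ by a segment in $\mathcal A$, and let $\bar\epsilon$ bound its speed. Apply the schedule to every point of the segment. The largest speed never increases, and after $m$ rounds it is at most $r^m\bar\epsilon$. After $m$ rounds, each player's conjecture is the true response to a profile of speed at most $r^{m-1}\bar\epsilon$. The endpoint $L^*$ stays fixed, so integrating (7) proves the estimate.

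For sharpness, take $M_1=\operatorname{diag}(1+\theta,-\theta)$ and $M_2=\operatorname{diag}(-\theta,1+\theta)$. Simultaneous revision is then $(L_1,L_2)\mapsto(rL_2,rL_1)$. $\square$

Actions can be updated alongside the conjectures.

**Proposition 1.** *In a coercive competitive game, run (1) with conjectures $V_k\to V^*$. Write $J^*=J(V^*)$. Then $x_k\to x^*$ from every $x_0$ in each of the following cases.*

*(i) The learning rates $\gamma_1\gg\cdots\gg\gamma_n$ are sufficiently separated and sufficiently small.*

*(ii) The game is strictly socially concave and $0<\lambda_i\gamma_i<\lambda_{\min}(H)/\|J^*\|^2$ for all $i$.*

*The convergence is exponential whenever that of $V_k$ is.*

*Proof.* With $\Gamma=\operatorname{diag}(\gamma_iI_{d_i})$,

$$x_{k+1}-x^*=(I-\Gamma J(V_k))(x_k-x^*)-\Gamma g(x^*;V_k),$$

and the last term is $O(\|L_k-L^*\|)$. It therefore suffices that $I-\Gamma J^*$ be a contraction in some norm.

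For (i) we follow Fisher and Fuller [13]. Let $J_m$ be the principal submatrix of $J^*$ for players $1,\dots,m$. Suppose $u\ne0$ has $(J^*u)_j=0$ for $j<m$ and $u_j=0$ for $j>m$. By (4), $M_j[u]\le0$ for $j\ne m$. Coercivity and (4) then give $u_m^\top(J^*u)_m>0$. Inductively, the Schur complement $R_m$ of $J_{m-1}$ in $J_m$ exists and has positive definite symmetric part.

Fix $\gamma_1,\dots,\gamma_{m-1}$ and let $\gamma_m\to0$. Of the eigenvalues of the row-scaled $J_m$, some approach those of the row-scaled $J_{m-1}$. The rest are $\gamma_m(\nu+o(1))$ with $\nu\in\operatorname{spec}R_m$. Successively small rates thus put $\operatorname{spec}(\Gamma J^*)$ in the open right half-plane. A common small factor then makes the spectral radius of $I-\Gamma J^*$ less than one.

For (ii), let $\|u\|_*^2=\sum_i(\lambda_i/\gamma_i)\|u_i\|^2$. By (4), for $u\neq0$,

$$\|u-\Gamma J^*u\|_*^2\le\|u\|_*^2-H[u]+\max_i(\lambda_i\gamma_i)\|J^*\|^2\|u\|^2<\|u\|_*^2.\qquad\square$$

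### 3.3 Convergence and Multiplicity in Convex Games

In a convex game every profile is admissible. The potential is a real analytic function on the compact product of Grassmannians $\mathcal G=\prod_i\operatorname{Gr}(d_i,d)$. Its positive set consists of the profiles for which $X=\bigoplus_iM_iV_i$, and is nonempty.

**Theorem 3.** *Consider a convex quadratic game.*

*(i) Suppose $J(V_0)$ is invertible, revision is sequential, and for some $B$ every player revises in every window of $B$ steps. Then $V_k$ converges to a consistent profile, and the zero of $g(\cdot\,;V_k)$ converges to its equilibrium action.*

*(ii) For almost every $(M_1,\dots,M_n)$, this convergence is exponential, all consistent profiles are proper, and their number is finite and at least $d!/(d_1!\cdots d_n!)$.*

Part (i) uses the Łojasiewicz method as in [1]. The count in (ii) follows the topological argument for Auerbach bases in [23].

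*Proof.* (i) Give the $i$th Grassmannian the metric induced by $M_i$, and let $\psi=-\log\Phi$. Principal values are now cosines of principal angles $\varphi_\alpha$. By Lemma 1(ii), $\Phi(V_k)$ never decreases, so every revision is defined. Moreover,

$$\psi(V_k)-\psi(V_{k+1})=-\sum_\alpha\log\cos^2\varphi_\alpha\ge\sum_\alpha\varphi_\alpha^2=\operatorname{dist}(V_k,V_{k+1})^2.$$

Let $\ell_k$ be the total length of the $B$ steps starting at $V_k$. Let $\psi_\infty=\lim\psi(V_k)$ and $e_k=\psi(V_k)-\psi_\infty$. The partial gradient $\nabla_i\psi$ vanishes just after player $i$ revises, and its norm is Lipschitz on the compact set $\{\Phi\ge\Phi(V_0)\}$. Hence

$$e_k-e_{k+B}\ge\ell_k^2/B,\qquad\|\nabla\psi(V_k)\|\le C_1\ell_k.$$

Łojasiewicz's inequality states that near any point $p$, an analytic function satisfies $|\psi-\psi(p)|^\eta\le C_2\|\nabla\psi\|$ for some $C_2$ and $\eta\in[\frac12,1)$. Covering the compact level set $\{\psi=\psi_\infty\}$, we get $e_k^\eta\le C_3\ell_k$ for all large $k$. If $e_k=0$, the sequence has stopped. Otherwise,

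$$e_k^{1-\eta}-e_{k+B}^{1-\eta}\ge(1-\eta)e_k^{-\eta}(e_k-e_{k+B})\ge\frac{1-\eta}{BC_3}\,\ell_k.\tag{8}$$

The sequence therefore has finite length and converges to a critical point. This point is consistent by Lemma 1(i). The actions converge because $J$ is invertible there.

(ii) The system (2) has $\sum_{i\ne j}d_id_j=\dim\mathcal G$ scalar equations. At a solution, the columns of $V_1,\dots,V_n$ form a basis of $X$. In that basis the left sides of (2) are independent entries of the symmetric matrices $M_j$. By parametric transversality, for almost every game all solutions are nondegenerate. By compactness there are finitely many.

For such a game, the gradient formula in Lemma 1(i) shows that $\psi$ is a Morse function on $\{\Phi>0\}$. We may then take $\eta=\frac12$. This gives $e_k-e_{k+B}\ge e_k/(BC_3^2)$, and (8) yields exponential convergence.

The function $\psi$ is proper and bounded below on $\{\Phi>0\}$. This set is the manifold of ordered direct sum decompositions of type $(d_1,\dots,d_n)$. By Gram–Schmidt it deformation retracts onto the real flag manifold $O(d)/\prod_iO(d_i)$, whose mod 2 Betti numbers sum to $d!/\prod_id_i!$. The Morse inequalities give the count.

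Finally, let $\mathcal B$ be the semialgebraic set of games with finitely many consistent profiles, at least one of them improper. An invertible matrix $A$ acts on games by $M_i\mapsto A^\top M_iA$, and on consistent profiles by $V_i\mapsto A^{-1}V_i$. For each game, almost every $A$ sends it outside $\mathcal B$. By Fubini's theorem, some $A$ sends almost every game outside $\mathcal B$. Since $A$ acts by a linear isomorphism, $\mathcal B$ has measure zero. $\square$

### 3.4 Non-quadratic Costs

For $C^2$ costs, call $(x,V)$ a CCVE if $g(x;V)=0$ and $V$ is consistent for the Hessians $D^2f_i(x)$. This is the usual consistency of slopes. By the implicit function theorem, $V_i$ is then the tangent space at $x$ to the opponents' joint reaction set $\{y:g_j(y;V)=0,\ j\ne i\}$.

**Theorem 4.** *Suppose the Hessians at every $x$ form a coercive competitive game, and let $V^*(x)$ be its consistent profile. Then $V^*(x)$ is continuous, and the CCVE correspond exactly to the zeros of $g^*(x)=g(x;V^*(x))$. A CCVE exists if, in addition,*

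$$f_i(x)=q_i(x)+h_i(x_i)+e_i(x),$$

*where $(q_i)$ is a coercive competitive quadratic game, each $h_i$ is convex and $C^2$, and $D^2e_i(x)\to0$ as $\|x\|\to\infty$.*

*Proof.* Let $x_k\to x$. The coercivity constants at $x_k$ are bounded away from zero. By Lemma 2, every limit point of $V^*(x_k)$ in $\mathcal G$ is admissible at $x$. It also satisfies (2), so it equals $V^*(x)$ by Theorem 1. This proves continuity. The description of the CCVE follows from uniqueness.

Let $M_i$, $c$ and $\mathcal K$ refer to $(q_i)$. Take $\|x\|$ so large that $\|D^2e_j(x)\|\le c/2$ for all $j$. For $v\in V_i^*(x)$ and $j\ne i$, Lemma 2 gives $D^2f_j(x)[v]\le0$, and hence $M_j[v]\le c\|v\|^2/2$. Therefore $M_i[v]\ge c\|v\|^2$, so $V^*(x)\in\mathcal K$.

Choose $i$ with $M_i[x]\ge c\|x\|^2$. We have $x_i^\top Dh_i(x_i)\ge x_i^\top Dh_i(0)$ and $De_i(x)=o(\|x\|)$. With (4) and the compactness of $\mathcal K$, this gives

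$$x_i^\top g_i^*(x)\ge\tfrac c2\|x\|^2-o(\|x\|^2)>0.$$

On a large sphere, the straight-line homotopy from $g^*$ to the identity thus has no zero. So $g^*$ has degree one and vanishes inside the sphere. $\square$

Taking $e_i=0$ covers the oligopoly of Example 1 with arbitrary strongly convex $C^2$ production costs.

## 4. Examples

### 4.1 Failure Without Coercivity

Up to boundary cases, coercivity is necessary for revision to be defined from every admissible profile. Suppose a competitive game has a vector $u$ with $M_j[u]<0$ for all $j$. The conjectures

$$V_j=\Big\{v-\frac{M_j[v,u]}{M_j[u]}\,u:\ v\in X_j\Big\}$$

are admissible and satisfy $V_j^\top M_ju=0$. Every true response then contains $u$, along which every cost is unbounded below. Existence can fail as well.

**Example 2.** *Let $f_i=\frac12x_i^2+\beta x_1x_2$ for $i=1,2$. Equation (2) gives $L_1=L_2=L$ with $\beta L^2+L+\beta=0$, and then $S_i=1+2\beta L=\pm\sqrt{1-4\beta^2}$. A CCVE exists exactly when $|\beta|<\frac12$, which is exactly when the game is coercive. For $\frac12\le|\beta|<1$, this is a strongly monotone potential game without a CCVE.*

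Take $|\beta|\ge\frac12$ and add a third player with cost $\|x\|^2$. The game becomes coercive, and each cost is of either the competitive or the convex type. There is still no CCVE, since projecting $V_1,V_2$ onto the first two coordinates would give one in Example 2. So the two classes cannot be freely mixed.

### 4.2 Cycling Under Simultaneous Revision

Theorem 1 does not extend to simultaneous revision.

**Example 3.** *Take three players with scalar actions and $M_i[u]=u_i^2-\rho^2(u_{i+1}-u_{i-1})^2$, with indices modulo 3 and $1/\sqrt2<\rho<1$.*

The game is competitive. To check coercivity, suppose $M_i[u]\le0$ for all $i$. By symmetry we may assume $u_1\ge u_2\ge0$. Then $|u_3|\le u_1-u_2$, and so $u_1\le\rho|u_2-u_3|\le\rho u_1$. This forces $u=0$.

Suppose each conjecture vector $v=V_i$ has the same value of $s=\rho(v_{i+1}-v_{i-1})$. Admissibility means $|s|<1$. Solving for the true responses shows that simultaneous revision acts by

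$$s\mapsto-\frac{2\rho^2s}{1+\rho^2s^2}.$$

The consistent profile $L=0$ is unstable, and $s=\pm\sqrt{2-\rho^{-2}}$ is an admissible cycle. By Theorem 1, the same players converge if they take turns.

## 5. Discussion and Conclusion

A long-standing objection to conjectural variations is that a suitable choice of conjectures can justify almost any outcome. In coercive competitive quadratic games, correction removes this freedom. Exactly one profile is consistent, and players who revise in turn find it without knowing one another's costs. In convex games correction also settles down, but the outcome depends on the initial beliefs.

The convergence theorems assume quadratic costs and exactly observed responses. For non-quadratic costs we have proved existence, but neither uniqueness of the equilibrium action nor convergence. In convex games we have proved convergence of the conjectures and their equilibria, and make no claim about the stability of the gradient rule (1). Learning from noisy reactions is a natural next problem.

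## Appendix A. Linking to Stackelberg and Pareto Outcomes

At a CCVE of a quadratic game, the opponents' joint reaction set is $x^*+V_i$, and $x^*$ minimizes $f_i$ on it. Every player is thus simultaneously a Stackelberg leader against the reactions of the rest.

In convex games, the potential also identifies a nearly efficient equilibrium. Normalize the costs as $f_i(x)=\frac12M_i[x-z_i]$, where $z_i$ is player $i$'s ideal joint action. Nash equilibria carry no efficiency guarantee. For

$$f_1=x_1^2+K(x_2-1)^2,\qquad f_2=x_2^2+K(x_1-1)^2,$$

each player pays $K$ at the Nash equilibrium and only $1$ at $(1,1)$.

**Theorem 5.** *In a convex quadratic game, let $V$ maximize $\Phi$. Then $V$ is consistent, and its equilibrium action $x^*$ has the following property. For every $x\in X$, some player $i$ satisfies*

$$f_i(x)\ge\sin^2\!\Big(\frac{\pi}{2n}\Big)f_i(x^*).$$

We use the inequality of Duffin and Schaeffer [9]: an entire function $p$ of exponential type at most $\omega$ that is real and bounded by $1$ on $\mathbb R$ satisfies $(p')^2+\omega^2p^2\le\omega^2$ there. The idea of keeping zeros away from a maximum in this way comes from the plank theorems in [21, 27].

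*Proof.* Consistency follows from Lemma 1(i). Suppose $x$ violates the inequality for every $i$, and let $u=x-x^*\ne0$. Measure player $i$'s lengths and angles with $M_i$.

The first-order condition says that $\zeta_i=z_i-x^*$ lies in $V_i^\perp$. By assumption, $M_i[u-\zeta_i]<\sin^2(\pi/2n)\,M_i[\zeta_i]$. So the angle $t_i$ between $u$ and $V_i^\perp$ is less than $\pi/2n$. Write $u$ as a multiple of $\sin t_i\,a_i+\cos t_i\,b_i$, with unit vectors $a_i\in V_i$ and $b_i\in V_i^\perp$.

Complete $a_i$ to an orthonormal basis of $V_i$. Define $V_i(s)$ by replacing $a_i$ with $\cos(st_i)\,a_i-\sin(st_i)\,b_i$. These bases remain orthonormal, and $J(V(1))u=0$. The function

$$p(s)=\det J(V(s))/\det J(V(0))$$

has exponential type at most $\omega=\sum_it_i<\pi/2$. It satisfies $p(0)=1$ and $p(1)=0$, and $|p|\le1$ on $\mathbb R$ because $V$ maximizes $\Phi$. By the quoted inequality, $\arccos p$ is $\omega$-Lipschitz. Hence $\pi/2\le\omega$, a contradiction. $\square$

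For two players, revision reaches such an equilibrium from almost every start. Choose coordinates with $M_2=I$ and $M_1$ diagonal. As in [4], a revision by each player sends $V_1$ to $M_1V_1$. Just after player 2 revises,

$$\Phi=\frac{\det(V_1^\top M_1^2V_1)}{\det(V_1^\top M_1V_1)}.$$

By the Cauchy–Binet formula, this is at most the product of the $d_1$ largest eigenvalues of $M_1$. It tends to that product whenever the corresponding minor of the initial $V_1$ is nonzero. The limit of revision then maximizes $\Phi$, so no joint action brings both costs below half of their equilibrium values.

The constant in Theorem 5 cannot exceed $1/n$. Take scalar actions and $M_i=I$, and let $z_i$ have $i$th entry zero and all other entries one. By Hadamard's inequality, $L=0$ maximizes $\Phi$, and its equilibrium is $x^*=0$. The action with all entries $(n-1)/n$ divides every cost by $n$. Theorem 5 is therefore sharp for $n=2$. For larger $n$, the best constant lies between $\sin^2(\pi/2n)$ and $1/n$, and we leave its value open.
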